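\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remarks}{Remarks}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{When Is the Interventional Distribution an Optimal Forecast?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional instrumental variable methods estimate the law of an outcome under interventions on the treatments. This law also serves as a forecast in unseen environments, on the grounds that causal models are optimal when interventions can be arbitrarily strong. We determine exactly when this is true, in nonseparable models with an arbitrary instrument, a regular first stage, and confounding that satisfies a completeness condition. Call the first stage deconfoundable if some improper distribution of the instrument makes the treatments independent of their noise. The interventional distribution is minimax if and only if some limit of translates of the first stage is deconfoundable. For a recursive first stage, it is admissible if and only if the first stage itself is deconfoundable and there are at most two treatments; otherwise a single forecast beats it in every environment. With one instrument per treatment, the deconfoundable first stages are precisely the pre-additive noise models. For a single treatment $X=Z+s(Z)V$, any heteroscedasticity destroys admissibility and periodic heteroscedasticity destroys minimaxity, although under Gaussian noise the causal mean remains the unique minimax point prediction. The results hold for the logarithmic score and, under conditions on the outcome model, for the energy score.
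\end{abstract}

\section{Introduction}

One of the main reasons to learn a causal model is to predict in environments that have not been observed. Under hidden confounding, regression exploits an association between the treatments and the outcome noise, and this association changes with the environment. The causal model does not use it. For linear prediction of the mean the resulting trade-off is well understood: regression is best without perturbations, and the causal function is the unique minimax solution under unbounded perturbations in all directions \citep{anchor,christiansen}.

The Distributional Instrumental Variable (DIV) method of \citet{div} moves from means to distributions, and from additive noise to the general model
\[
X=g(Z,V),\qquad Y=f(X,U).
\]
Here $X\in\R^d$ are the treatments, $Y\in\R^p$ is the outcome, and the instrument $Z$ is independent of the mutually dependent noise variables $(V,U)$. Its authors identify the interventional distribution of $Y$ under $\mathrm{do}(X:=x)$, assess their estimates by prediction under unseen interventions, and propose distribution generalisation as a further use of the method. This raises a question that comes before estimation. Suppose that the model is known and that the instrument can move the treatments anywhere. Is the interventional distribution then the right forecast?

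We give necessary and sufficient conditions, and they are restrictive. The deciding property is whether the instrument can imitate a randomised experiment exactly: some measure on its values, of infinite total mass, must make $X$ independent of $V$. We then call the first stage \emph{deconfoundable}. Under the assumptions of Section~\ref{sec:deconf} we prove the following.
\begin{enumerate}[label=(\roman*)]
\item The interventional distribution is minimax if and only if some limit of translates of the first stage is deconfoundable (Theorem~\ref{thm:minimax}).
\item If there is no feedback among the treatments, it is admissible if and only if the first stage is deconfoundable and $d\le2$. In every other case one forecast is strictly better in all environments (Theorem~\ref{thm:adm}).
\item If each treatment has its own scalar instrument, deconfoundability is equivalent to the pre-additive form $X_j=h_j(\alpha_j(Z_j)+\gamma_j(V_j))$ (Theorem~\ref{thm:pre}).
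\end{enumerate}
In (i) and (ii) the instrument may be discrete, continuous or infinite-dimensional. By (iii), additivity of the first-stage noise, which DIV does not need for identification, returns up to a change of scale as a necessary condition for optimal prediction. These conclusions are specific to distributions. Propositions~\ref{prop:mean1} and~\ref{prop:mean2} give settings in which the interventional distribution is beaten in every environment while its mean cannot be improved.

Section~\ref{sec:related} discusses earlier work and fixes notation. Section~\ref{sec:setting} states the problem and works out an example with one treatment. Section~\ref{sec:deconf} introduces deconfounding measures, and Section~\ref{sec:main} presents the characterisations. All results concern the population level, and the proofs are in the appendix.

\section{Related Work and Preliminaries}\label{sec:related}

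\subsection{Related work}

Minimaxity of the causal function under squared error was shown by \citet{rojas} without hidden confounding. \citet[Propositions 3.1 and 3.2]{christiansen} allow confounding and give two sufficient conditions: one of the interventions removes the confounding, or the function class is linear and the interventions are unbounded in all directions. Anchor regression \citep{anchor} treats bounded shifts. Boosted control functions \citep{bcf} allow a nonlinear outcome model with a linear first stage, and improve on the causal function by using directions that the instrument cannot move. In our setting no environment removes the confounding, forecasts are unrestricted, and improvements exist even if the instrument moves every direction without bound.

For distributional forecasts, \citet{ipp} show that a forecast with invariant risk need not exist. The InvDIV method of \citet{invdiv} is the closest work in its aims. It extends DIV to prediction under changes in the law of $Z$, proves invariance of residual distributions for an additive outcome model, and gives a sufficient condition for improving on distributional regression. Our question is instead whether any forecast at all improves on the interventional distribution. Identification of that distribution under common support goes back to \citet{imbens}. Pre-additive noise is used by \citet{engression} for extrapolation, and by \citet{div} in the outcome equation for identification.

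Our tools come from statistical decision theory. We prove admissibility by the method of \citet{blyth}. The principle that admissible rules are generalised Bayes rules is classical \citep{sacks,brown71}, as is the duality between robust forecasts and least favourable distributions \citep{grunwald}. The role of dimension three is Stein's phenomenon \citep{stein,brown66}, which is known for Gaussian predictive densities \citep{komaki,george} and takes a more delicate form for a single coordinate of a location vector \citep{berger}. \citet{brown75} studies domination for many coordinate weights at once, which leads to differential inequalities of the kind in Lemma~\ref{lem:field}; we claim no novelty for that inequality itself. These results on Stein's phenomenon start from a location family. We assume no group structure, and Theorem~\ref{thm:pre} derives one from optimality.

\subsection{Scoring rules}

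We use two strictly proper scores, with larger values being better \citep{gneiting}. The energy score is $S(Q,y)=\frac12\E|W-W'|-\E|W-y|$, where $W,W'$ are independent draws from a law $Q$ with finite mean. For the logarithmic score only differences are needed, and we set $S(Q,y)-S(P,y)=\log(dQ/dP)(y)$. Here $dQ/dP$ is the density of the part of $Q$ that is absolutely continuous with respect to $P$.

\subsection{Notation}

We write $|x|$ for the Euclidean norm, $\jb{x}=1+|x|$, $\BB_R$ for the centred ball of radius $R$, and $|E|$ for the Lebesgue measure of a set $E$. The Hilbert space of centred functions in $L^2(P_U)$ is $\cH$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. The positive constants $c,C$ may change from line to line. A Radon measure is a Borel measure that is finite on compact sets.

\section{Setting and motivating theory}\label{sec:setting}

\subsection{SCM and forecasts}

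Consider the structural causal model (SCM)
\begin{equation}\label{eq:scm}
X:=g(Z,V),\qquad Y:=f(X,U),
\end{equation}
with measurable $f$ and $g$, where $X,V\in\R^d$, $Y,U\in\R^p$, and $Z$ takes values in a measurable space $\mathcal Z$ and is independent of $(V,U)$. The interventional distribution $P_x=P_Y^{\mathrm{do}(X:=x)}$ is the law of $f(x,U)$. Each instrument value selects a \emph{mechanism} $T=g(z,\cdot)$, and we identify the first stage with the family $\cT=\{g(z,\cdot):z\in\mathcal Z\}$.

An \emph{environment} is an arbitrary law for $Z$. The forecaster sees $X$ but knows neither $Z$ nor its law, so a \emph{forecast} is a Markov kernel $x\mapsto Q_x$ from $\R^d$ to $\R^p$. Its \emph{gain} over the interventional distribution under the mechanism $T$ is
\[
G_Q(T)=\E\,\Delta_Q(T(V),U),\qquad \Delta_Q(x,u)=S(Q_x,f(x,u))-S(P_x,f(x,u)).
\]
The gain in an environment is an average of these numbers, and point masses are environments. It therefore suffices to consider single mechanisms.

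\begin{definition}
The interventional distribution is
\begin{enumerate}[label=(\alph*)]
\item \emph{minimax} if no forecast has $\inf_{T\in\cT}G_Q(T)>0$;
\item \emph{admissible} if no forecast has $G_Q\ge0$ on $\cT$ with strict inequality somewhere;
\item \emph{strictly dominated} if some forecast has $G_Q>0$ everywhere on $\cT$.
\end{enumerate}
\end{definition}

If $Y=f_0(X)+U$, the expected score of $P_x$ is the same in all environments, and when it is finite (a) is the usual notion. For general $f$, (a) is minimaxity for the score measured relative to $P_x$.

\subsection{Mean versus distribution}

Let $(V,U)$ be standard bivariate Gaussian with correlation $\varrho\in(0,1)$, and consider
\begin{equation}\label{eq:ls}
X:=Z+s(Z)V,\qquad Y:=f_0(X)+U,
\end{equation}
where $s:\R\to[1/L,L]$ is continuous. For each $v$ the map $z\mapsto z+s(z)v$ is onto. The instrument is thus arbitrarily strong, and a training law of $Z$ with positive density gives the common support required by \citet[Theorem 1]{div}. For the mean, the expected optimality holds among all measurable predictors.

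\begin{proposition}\label{prop:mean1}
In model \eqref{eq:ls}, let $h$ be measurable and suppose that $\E(Y-f_0(X)-h(X))^2\le\E(Y-f_0(X))^2$ in every environment. Then $h=0$ almost everywhere.
\end{proposition}
\begin{proof}See Appendix~\ref{app:setting}.\end{proof}

The corresponding statement for the distribution is false.

\begin{example}[Failure of minimaxity]\label{ex:sin}
Take $s(z)=(2+\sin z)/4$ and the logarithmic score. Compare $P_x=N(f_0(x),1)$ with $Q_x=N(f_0(x)+\delta b_1(x),\,1+2\delta b_2(x))$, where
\[
\varrho\, b_1(x)=4\cos x+\tfrac12\sin2x,\qquad \varrho^2b_2(x)=-8\sin x .
\]
Uniformly in $z$, the gain is $\delta\,\E[b_1(X)U+b_2(X)(U^2-1)]+O(\delta^2)$. Write $s=s(z)\in[\frac14,\frac34]$. By Gaussian integration by parts, the expectation equals
\begin{align*}
\varrho s\,\E b_1'(X)+\varrho^2s^2\,\E b_2''(X)
&=s(8s-4)e^{-s^2/2}\sin z+se^{-2s^2}\cos2z\\
&=2se^{-s^2/2}\sin^2z+se^{-2s^2}(1-2\sin^2z)\ \ge\ se^{-2s^2}>\tfrac15 .
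\end{align*}
For small $\delta>0$, the forecast $Q$ therefore wins by at least $\delta/10$ in every environment.
\end{example}

\section{Deconfounding measures}\label{sec:deconf}

\subsection{Model class}

Fix $L>1$. Let $\cM$ be the set of $C^1$ bijections $T$ of $\R^d$ such that $T$, $T^{-1}$ and the Jacobian $DT$ are $L$-Lipschitz. We give $\cM$ the topology of locally uniform convergence. By the Arzel\`a--Ascoli theorem, this convergence extends to inverses and Jacobians, and the sets $\{T\in\cM:|T(0)|\le R\}$ are compact. We make the following assumptions.

\begin{enumerate}[label=(\textit{A\arabic*})]
\item\label{A1} $\cT$ is a nonempty closed subset of $\cM$.
\item\label{A2} $V$ has a positive continuous density $p_V$ and moments of all orders. The law of $(V,U)$ has a square-integrable density $r$ with respect to $P_V\otimes P_U$.
\item\label{A3} If $h\in L^2(P_V)$ and $\E[h(V)\mid U]=0$, then $h=0$.
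\item\label{A4} The score and the outcome model satisfy one of the following.
\begin{enumerate}[label=(\roman*)]
\item The score is logarithmic, and $f(x,\cdot)$ is injective for every $x$.
\item The score is the energy score, $\E|U|^2<\infty$, and $f(x,u)=f_0(x)+u$.
\item The score is the energy score, $p=1$, $U$ has a positive continuous density and finite variance, and $f(x,\cdot)$ is $C^2$ with $1/L\le\partial_uf\le L$ and $|\partial_u^2f|\le L$.
\end{enumerate}
\end{enumerate}

\begin{remarks}\leavevmode
\begin{enumerate}
\item Assumption \ref{A1} places no bound on the location $T(0)$. It prevents the instrument from switching the noise off, which would amount to a do-intervention. If the family of mechanisms is not closed, we count its limits as mechanisms too.
\item Assumption \ref{A3} is a completeness condition on the confounding, and is used only to construct better forecasts. Some such condition is needed, since $P_x$ is optimal in every environment when $U$ and $V$ are independent. A nondegenerate Gaussian pair satisfies \ref{A2} and \ref{A3} if $\operatorname{Cov}(V,U)$ has rank $d$; for $d=p=1$ any nonzero correlation suffices. For $p<d$ the condition is more restrictive, but it can hold. An example is $r(v,u)=1+\sum_i\lambda_ie_i(v)e_i'(u)$, with orthonormal bases of centred bounded functions and sufficiently small $\lambda_i\ne0$ \citep[cf.][]{andrews}.
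\end{enumerate}
\end{remarks}

\subsection{Improper randomisation of the instrument}

\begin{definition}
A nonzero Radon measure $\pi$ on $\cM$ is \emph{deconfounding} if its image $\mu$ under $T\mapsto T(v)$ is the same for all $v\in\R^d$. A closed subset of $\cM$ is \emph{deconfoundable} if it contains the support of such a measure.
\end{definition}

If the instrument is drawn from $\pi$, then $(X,V)$ has the improper law $\mu\otimes P_V$. For $X=Z+V$, Lebesgue measure on $z$ is deconfounding. In general $\mu$ must still resemble Lebesgue measure.

\begin{proposition}\label{prop:vol}
If $\pi$ is deconfounding, there is $\alpha\in(0,\infty)$ such that $L^{-d}\alpha|E|\le\mu(E)\le L^d\alpha|E|$ for all Borel sets $E\subseteq\R^d$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:deconf}.\end{proof}

In particular, a deconfoundable first stage can reach every $x$ from every $v$, as in the common support condition. We will see that the converse fails.

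Worst-case performance may be decided by increasingly extreme environments, so we also need to describe the first stage at infinity.

\begin{definition}
The \emph{limit family} of $\cT$ along a sequence $(a_n)$ in $\R^d$ is the closed set
\[
\{T\in\cM:\ T_n-a_n\to T\text{ for some }T_n\in\cT\}.
\]
\end{definition}

The sequence need not diverge, so $\cT$ is one of its own limit families.

\section{Minimaxity and admissibility}\label{sec:main}

We first treat arbitrary instruments and then make the criteria explicit in two model classes. Table~\ref{tab:overview} lists some consequences.

\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\toprule
First stage & Treatments & Minimax & Admissible & Theorem\\
\midrule
$X_j=h_j(Z_j+V_j)$ & $d\le2$ & yes & yes & \ref{thm:pre}\\
$X_j=h_j(Z_j+V_j)$ & $d\ge3$ & yes & no & \ref{thm:pre}\\
$X=Z+(2+\tanh Z)V$ & $d=1$ & yes & no & \ref{thm:ls}\\
$X=Z+(2+\sin Z)V$ & $d=1$ & no & no & \ref{thm:ls}\\
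Finitely many instrument values & any $d$ & no & no & \ref{thm:minimax}\\
\bottomrule
\end{tabular}
\caption{Optimality of the interventional distribution under \ref{A1}--\ref{A4}. In the first four rows the instrument ranges over $\R^d$.}
\label{tab:overview}
\end{table}

\subsection{General model class}

\begin{theorem}[Minimaxity]\label{thm:minimax}
Under \ref{A1}--\ref{A4}, the interventional distribution is minimax if and only if some limit family of $\cT$ is deconfoundable.
\end{theorem}
\begin{proof}See Appendix~\ref{app:minimax}.\end{proof}

Call a map $T$ \emph{recursive} if each $T_j$ depends only on $v_1,\dots,v_j$ and is nondecreasing in $v_j$. Such maps are the reduced forms of acyclic systems $X_j:=g_j(Z,X_1,\dots,X_{j-1},V_j)$ that are nondecreasing in the noise. They include the increasing componentwise first stages $X_j:=g_j(Z,V_j)$ of \citet{div}.

\begin{theorem}[Admissibility]\label{thm:adm}
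Suppose that \ref{A1}--\ref{A4} hold and that every $T\in\cT$ is recursive.
\begin{enumerate}[label=(\alph*)]
\item If $d\le2$ and $\cT$ is deconfoundable, the interventional distribution is admissible. Every forecast with $G_Q\ge0$ on $\cT$ has $Q_x=P_x$ for almost all $x$.
\item In all other cases the interventional distribution is strictly dominated.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:adm}.\end{proof}

For $d\ge3$ the better forecast need not depend on the first stage. Let $\cR_k$ be the set of all recursive $L$-Lipschitz maps $T$ for which $T_j(v)-v_j/L$ is nondecreasing in $v_j$ for at least $k$ indices $j$. These indices may depend on $T$, and the other treatments may be subject to do-interventions. Every recursive element of $\cM$ lies in $\cR_d$, because the diagonal entries of the triangular matrix $(DT)^{-1}$ are at most $L$.

\begin{theorem}[One forecast for all first stages]\label{thm:three}
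Let $d\ge3$ and assume \ref{A2}--\ref{A4}. There are a forecast $Q$ and $c>0$ such that
\[
G_Q(T)\ge c\,\jb{T(0)}^{-2}\qquad\text{for all }T\in\cR_3 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:three}.\end{proof}

This too has no counterpart for the mean of a scalar outcome, in any dimension.

\begin{proposition}\label{prop:mean2}
Let $p=1$ and $Y=f_0(X)+U$, with $\E U=0$ and $\E U^2<\infty$. Suppose that $V$ has moments of all orders and that none of the variables $\E[U\mid V_j]$ vanishes almost surely. If a measurable $h$ satisfies $\E(U-h(T(V)))^2\le\E U^2$ for all recursive $T\in\cM$, then $h=0$ almost everywhere.
\end{proposition}
\begin{proof}See Appendix~\ref{app:mean}.\end{proof}

\begin{remarks}\leavevmode
\begin{enumerate}
\item Under the logarithmic score, the better forecasts in these theorems are obtained by reweighting. One draws $f(x,U)$ as in DIV and gives the draw the weight $1+b(x)^\top\psi(U)$, for bounded vector-valued functions $b$ and $\psi$. In Theorem~\ref{thm:three} these functions depend only on $L$ and the law of $(V,U)$.
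\item We have not optimised the gains, and those supplied by the proofs may be small.
\end{enumerate}
\end{remarks}

\subsection{Pre-additive noise model class}

Suppose now that each treatment has its own instrument, such as a dose:
\begin{enumerate}[label=(\textit{B})]
\item\label{B} $\mathcal Z=\R^d$ and $X_j:=g_j(Z_j,V_j)$, where $g_j$ is increasing in both arguments and its difference quotients in the first argument lie in $[1/L,L]$.
\end{enumerate}
We call $g$ \emph{pre-additive} if there are increasing homeomorphisms $h_j,\alpha_j,\gamma_j$ of $\R$ such that
\[
g_j(z_j,v_j)=h_j\bigl(\alpha_j(z_j)+\gamma_j(v_j)\bigr),\qquad j=1,\dots,d.
\]

\begin{theorem}\label{thm:pre}
Assume \ref{A1}--\ref{A4} and \ref{B}. Then $\cT$ is deconfoundable if and only if $g$ is pre-additive. The interventional distribution is
\begin{enumerate}[label=(\alph*)]
\item admissible if and only if $d\le2$ and $g$ is pre-additive;
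\item minimax if and only if, for some sequence $(z_n)$, the functions $(z,v)\mapsto g(z_n+z,v)-g(z_n,0)$ converge locally uniformly to a pre-additive limit.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:classes}.\end{proof}

Up to the scale of $v_j$, the function $g_j$ is the conditional quantile function of $X_j$ given $Z_j$. Pre-additivity is therefore a property of the law of $X$ given $Z$ alone.

\subsection{Location--scale model class}

Model \eqref{eq:ls} need not be monotone in the instrument. The next result covers it and allows an instrument of any dimension.

\begin{theorem}\label{thm:ls}
Let $d=1$ and $X:=m(Z)+s(Z)V$, where $A=\{(m(z),s(z)):z\in\mathcal Z\}$ is a closed subset of $\R\times[1/L,L]$. Assume \ref{A2}--\ref{A4}. The interventional distribution is
\begin{enumerate}[label=(\alph*)]
\item admissible if and only if $A$ contains a line $\R\times\{s_0\}$;
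\item minimax if and only if there are $s_0$ and $(a_n)$ such that, for each $n$, every point of $[a_n-n,a_n+n]\times\{s_0\}$ is within distance $1/n$ of $A$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:classes}.\end{proof}

In model \eqref{eq:ls}, admissibility thus holds exactly when $s$ is constant, and minimaxity exactly when $s$ is arbitrarily close to constant on arbitrarily long intervals. This explains Example~\ref{ex:sin}.

\section{Conclusion and future work}

Identifying the interventional distribution and justifying it as a forecast make different demands on the instrument. Common support is enough for the first. The second requires that the instrument can imitate randomisation, at least in a limit, and admissibility also requires at most two treatments. With one instrument per treatment, only pre-additive first stages give admissibility. In the remaining cases the joint law of the noise variables, which DIV fits along with the structural functions, can be used to improve the forecast in every environment.

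Several questions remain. We have not characterised admissibility when there is feedback among the treatments. Without completeness the criteria remain sufficient for optimality, but they need not be necessary. It is also open how large the best uniform gain is, and how much of it survives when the model is estimated from a finite sample.

\begin{thebibliography}{99}\small
\bibitem[Andrews(2017)]{andrews} D.~W.~K. Andrews. Examples of $L^2$-complete and boundedly-complete distributions. \emph{J. Econometrics}, 199, 2017.
\bibitem[Berger(1976)]{berger} J.~O. Berger. Inadmissibility results for generalized Bayes estimators of coordinates of a location vector. \emph{Ann. Statist.}, 4, 1976.
\bibitem[Blyth(1951)]{blyth} C.~R. Blyth. On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.}, 22, 1951.
\bibitem[Brown(1966)]{brown66} L.~D. Brown. On the admissibility of invariant estimators of one or more location parameters. \emph{Ann. Math. Statist.}, 37, 1966.
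\bibitem[Brown(1971)]{brown71} L.~D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.}, 42, 1971.
\bibitem[Brown(1975)]{brown75} L.~D. Brown. Estimation with incompletely specified loss functions (the case of several location parameters). \emph{J. Amer. Statist. Assoc.}, 70, 1975.
\bibitem[Christiansen et~al.(2022)]{christiansen} R.~Christiansen, N.~Pfister, M.~E. Jakobsen, N.~Gnecco and J.~Peters. A causal framework for distribution generalization. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 44, 2022.
\bibitem[George et~al.(2006)]{george} E.~I. George, F.~Liang and X.~Xu. Improved minimax predictive densities under Kullback--Leibler loss. \emph{Ann. Statist.}, 34, 2006.
\bibitem[Gnecco et~al.(2023)]{bcf} N.~Gnecco, J.~Peters, S.~Engelke and N.~Pfister. Boosted control functions. Preprint, 2023.
\bibitem[Gneiting and Raftery(2007)]{gneiting} T.~Gneiting and A.~E. Raftery. Strictly proper scoring rules, prediction, and estimation. \emph{J. Amer. Statist. Assoc.}, 102, 2007.
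\bibitem[Gr\"unwald and Dawid(2004)]{grunwald} P.~D. Gr\"unwald and A.~P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. \emph{Ann. Statist.}, 32, 2004.
\bibitem[Henzi et~al.(2025)]{ipp} A.~Henzi, X.~Shen, M.~Law and P.~B\"uhlmann. Invariant probabilistic prediction. \emph{Biometrika}, 112, 2025.
\bibitem[Hodges and Lehmann(1951)]{hodges} J.~L. Hodges and E.~L. Lehmann. Some applications of the Cram\'er--Rao inequality. \emph{Proc. Second Berkeley Symp.}, 1951.
\bibitem[Holovchak et~al.(2025)]{div} A.~Holovchak, S.~Saengkyongam, N.~Meinshausen and X.~Shen. Distributional instrumental variable method. arXiv:2502.07641, 2025.
\bibitem[Holovchak et~al.(2026)]{invdiv} A.~Holovchak, S.~Saengkyongam, N.~Meinshausen, X.~Shen and N.~Gnecco. Invariant distributional prediction: a generative approach under exogenous shifts. arXiv:2612.22164, 2026.
\bibitem[Imbens and Newey(2009)]{imbens} G.~W. Imbens and W.~K. Newey. Identification and estimation of triangular simultaneous equations models without additivity. \emph{Econometrica}, 77, 2009.
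\bibitem[Komaki(2001)]{komaki} F.~Komaki. A shrinkage predictive distribution for multivariate normal observables. \emph{Biometrika}, 88, 2001.
\bibitem[Rojas-Carulla et~al.(2018)]{rojas} M.~Rojas-Carulla, B.~Sch\"olkopf, R.~Turner and J.~Peters. Invariant models for causal transfer learning. \emph{J. Mach. Learn. Res.}, 19, 2018.
\bibitem[Root(1969)]{root} D.~H. Root. The existence of certain stopping times on Brownian motion. \emph{Ann. Math. Statist.}, 40, 1969.
\bibitem[Rothenh\"ausler et~al.(2021)]{anchor} D.~Rothenh\"ausler, N.~Meinshausen, P.~B\"uhlmann and J.~Peters. Anchor regression: heterogeneous data meet causality. \emph{J. R. Stat. Soc. B}, 83, 2021.
\bibitem[Sacks(1963)]{sacks} J.~Sacks. Generalized Bayes solutions in estimation problems. \emph{Ann. Math. Statist.}, 34, 1963.
\bibitem[Sejdinovic et~al.(2013)]{sejdinovic} D.~Sejdinovic, B.~Sriperumbudur, A.~Gretton and K.~Fukumizu. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. \emph{Ann. Statist.}, 41, 2013.
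\bibitem[Shen and Meinshausen(2025)]{engression} X.~Shen and N.~Meinshausen. Engression: extrapolation through the lens of distributional regression. \emph{J. R. Stat. Soc. B}, 87, 2025.
\bibitem[Sion(1958)]{sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8, 1958.
\bibitem[Stein(1956)]{stein} C.~Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc. Third Berkeley Symp.}, 1956.
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:setting}}\label{app:setting}

\begin{proof}[Proof of Proposition~\ref{prop:mean1}]
We reduce to constant variance by a barrier stopping time of the type used by \citet{root}, and finish with the differential inequality of \citet{hodges}. For every $z$, with $X=z+s(z)V$, the hypothesis gives
\begin{equation}\label{eq:meanhyp}
\E h(X)^2\le 2\varrho\,\E[Vh(X)],\qquad \E h(X)^2\le4 .
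\end{equation}
Let $B$ be a Brownian motion started at $a$, and let $\tau$ be the first time at which $t+s(B_t)^2\ge L^2$. By continuity equality holds at $\tau$, and $\tau\le t_1:=L^2-L^{-2}$. By the strong Markov property, $X:=B_{L^2}=B_\tau+s(B_\tau)V$, with $V$ standard Gaussian and independent of $B_\tau$. Hence \eqref{eq:meanhyp} holds conditionally on $B_\tau$.

Since $X\sim N(a,L^2)$ and $\E h(X)^2\le4$ for every $a$, the function $w(a)=\E h(X)$ is smooth, with $w'(a)=L^{-2}\E[(X-a)h(X)]$. The formula for the mean of a Brownian bridge, applied from time $\tau$ and then from time $0$, gives
\[
\E\Bigl[\frac{Vh(X)}{s(B_\tau)}\Bigr]=\E\Bigl[\frac{X-B_\tau}{L^2-\tau}h(X)\Bigr]=\E\Bigl[\frac{X-B_{t_1}}{L^2-t_1}h(X)\Bigr]=\E\Bigl[\frac{X-a}{L^2}h(X)\Bigr]=w'(a).
\]
Dividing the first inequality of \eqref{eq:meanhyp} by $s(B_\tau)\le L$ and averaging, we obtain
\[
w(a)^2\le\E h(X)^2\le2L\varrho\,w'(a)\qquad\text{for all }a.
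\]
Thus $w$ is nondecreasing, and $(1/w)'\le-1/(2L\varrho)$ wherever $w\neq0$. A positive value of $w$ would force blow-up to its right, and a negative value blow-up to its left. So $w=0$, and then $\E h(X)^2=0$.
\end{proof}

\section{Proofs of Section~\ref{sec:deconf}}\label{app:deconf}

\begin{proof}[Proof of Proposition~\ref{prop:vol}]
The measure $\mu$ is Radon and nonzero. Put $N(R)=\pi\{T:|T^{-1}(0)|\le R\}$, which is finite, and $\alpha=\limsup_{R\to\infty}N(R)/|\BB_R|$. Let $E\subseteq\BB_t$. Integrating $\mu(E)=\pi\{T:T(v)\in E\}$ over $v\in\BB_R$ gives
\[
\mu(E)\,|\BB_R|=\int|\BB_R\cap T^{-1}E|\,\pi(dT).
\]
The set $T^{-1}E$ lies within distance $Lt$ of $T^{-1}(0)$, and its volume is between $L^{-d}|E|$ and $L^d|E|$. Therefore
\[
L^{-d}|E|\,N(R-Lt)\le\mu(E)\,|\BB_R|\le L^d|E|\,N(R+Lt).
\]
Divide by $|\BB_R|$ and take upper limits. For a ball $E$, the left inequality shows $\alpha<\infty$. The stated bounds then follow for bounded $E$, and hence for all $E$. Finally $\alpha>0$ because $\mu\ne0$.
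\end{proof}

\section{Proofs of Section~\ref{sec:main}}

Constants never depend on the mechanism $T$. We repeatedly use $|T(v)-T(0)|\le L|v|$ and
\begin{equation}\label{eq:peetre}
R+|x|\le\jb{w}\,(R+|x+w|)\qquad(R\ge1,\ x,w\in\R^d).
\end{equation}

\subsection{Auxiliary results}

The first lemma bounds both scores from above and below by quadratic expressions.

\begin{lemma}\label{lem:score}
Under \ref{A4} there are $c_0>0$ and a dense linear subspace $\Psi\subseteq\cH$ of bounded functions with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For each forecast $Q$ there is a measurable $\zeta:\R^d\to\cH$ with $\Delta_Q(x,\cdot)\le\zeta(x)-c_0\|\zeta(x)\|^2$. If $\zeta(x)=0$ and $Q_x\ne P_x$, then $\Delta_Q(x,\cdot)$ is a constant in $[-\infty,0)$. The positive part of $\Delta_Q(x,\cdot)$ is bounded in $L^2(P_U)$, uniformly in $x$.
\item For each $\psi\in\Psi^n$ there is $C$ such that, for every measurable $b:\R^d\to\R^n$ with $\sup|b|\le1/C$, some forecast satisfies $\Delta_Q(x,u)\ge b(x)^\top\psi(u)-C|b(x)|^2$.
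\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Logarithmic score.} Put $q(u)=(dQ_x/dP_x)(f(x,u))$, using a jointly measurable version. Let $m=\E\sqrt{q(U)}\le1$ and $\zeta(x)=2(\sqrt q-m)$. Then $\|\zeta(x)\|^2\le4(1-m^2)\le8(1-m)$, so
\[
\log q\le2(\sqrt q-1)=\zeta(x)-2(1-m)\le\zeta(x)-\tfrac14\|\zeta(x)\|^2 .
\]
If $\zeta(x)=0$, then $q=m^2$, and $m=1$ only if $Q_x=P_x$. Also $(\log q)_+\le2\sqrt q$. This proves (a). For (b), let $\Psi$ consist of all bounded centred functions, and let $Q_x$ be the image of $(1+b(x)^\top\psi)P_U$ under $f(x,\cdot)$. By injectivity $q=1+b(x)^\top\psi$, and $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$.

\emph{Energy score.} There is a map $\Phi$ from $\R^p$ to a separable Hilbert space with $\|\Phi(y)-\Phi(y')\|_*^2=|y-y'|$, and $\Phi_Q=\int\Phi\,dQ$ determines a law $Q$ with finite mean \citep{sejdinovic}. Then $S(Q,y)=-\|\Phi_Q-\Phi(y)\|_*^2$. With $e=\Phi_{Q_x}-\Phi_{P_x}$,
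\begin{equation}\label{eq:energy}
\Delta_Q(x,\cdot)=\zeta(x)-\|e\|_*^2,\qquad \zeta(x)(u)=2\bigl(e,\Phi(f(x,u))-\Phi_{P_x}\bigr)_* .
\end{equation}
Since $f(x,\cdot)$ is $L$-Lipschitz, $\|\Phi(f(x,u))-\Phi_{P_x}\|_*^2\le C\jb{u}$. Hence $\|\zeta(x)\|^2\le C\|e\|_*^2$ and $\Delta_Q(x,u)\le C\jb u$, which proves (a).

For (b), let $\Psi$ be the space of bounded $\psi\in\cH$ for which there are signed measures $\nu_x$ of total mass zero, measurable in $x$, such that $d\nu_x/dP_x$ is uniformly bounded and
\[
\psi(u)+\int|f(x,u)-y|\,\nu_x(dy)\quad\text{does not depend on }u.
\]
Given $\psi_i\in\Psi$ with measures $\nu_{i,x}$, put $Q_x=P_x+\sum_ib_i(x)\nu_{i,x}$. This is a probability measure if $b$ is small. In \eqref{eq:energy} we then have $\zeta(x)=b(x)^\top\psi$, because both sides are centred and differ by a constant, and $\|e\|_*\le C|b(x)|$.

It remains to show that $\Psi$ is dense. In case (iii), take $\chi\in C_c^\infty(\R)$, $k_x=\chi\circ f(x,\cdot)^{-1}$ and $\nu_x(dy)=-\frac12k_x''(y)\,dy$. The function $k_x''$ is uniformly bounded, and the density of $P_x$ is uniformly bounded below on its support. Since $\frac12\int|y'-y|k_x''(y)\,dy=k_x(y')$, we get $\chi-\E\chi(U)\in\Psi$.

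In case (ii), let $\nu_x$ be the image of $\theta P_U$ under $f(x,\cdot)$, with $\theta$ bounded and centred. The function $u\mapsto-\E[|u-U|\theta(U)]$ is bounded, and its centred version lies in $\Psi$. If $h\in\cH$ is orthogonal to all these functions, then $\E[h(U)\theta(U')|U-U'|]=0$, where $U'$ is an independent copy of $U$. By continuity in $L^2$ this also holds for $\theta=h$, and so $\E[h(U)\Phi(U)]=0$. The positive and negative parts of $hP_U$ therefore coincide, and $h=0$.
\end{proof}

Put $\bar r(v)=r(v,\cdot)-1\in\cH$. By \ref{A2}, $\E\|\bar r(V)\|^2<\infty$ and $\E\bar r(V)=0$. Conditioning on $V$ in Lemma~\ref{lem:score}(a) shows that $G_Q$ is well defined in $[-\infty,\infty)$ and that
\begin{equation}\label{eq:Gamma}
G_Q(T)\le\Gamma_\zeta(T):=\E\bigl[(\zeta(T(V)),\bar r(V))-c_0\|\zeta(T(V))\|^2\bigr].
\end{equation}

\begin{lemma}\label{lem:blyth}
Assume \ref{A2} and let $\pi$ be deconfounding. For $\varepsilon\in[0,\frac12]$ and $R\ge1$, put
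\[
\phi(x)=\jb x^{-\varepsilon}\jb{x/R}^{-d-1},\qquad\omega(x)=\varepsilon\jb x^{-1}+(R+|x|)^{-1}.
\]
If $\int\|\zeta\|^2\phi\,dx<\infty$, then, with constants independent of $\zeta$, $\varepsilon$ and $R$,
\[
\int\Gamma_\zeta(T)\,\phi(T(0))\,\pi(dT)\le C\int\omega^2\phi\,dx-c\int\|\zeta\|^2\phi\,dx .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:peetre} and $|\nabla\phi|\le(d+1)\omega\phi$,
\[
\jb w^{-d-2}\le\frac{\phi(x+w)}{\phi(x)}\le\jb w^{d+2},\qquad|\phi(x+w)-\phi(x)|\le C\jb w^{d+4}\omega(x)\phi(x).
\]
Under $\pi\otimes P_V$, the pair $(X,V)=(T(V),V)$ has law $\mu\otimes P_V$, and $|T(0)-X|\le L|V|$. With Proposition~\ref{prop:vol} this gives, for every measurable $\zeta$,
\begin{equation}\label{eq:quad}
\int\E\|\zeta(X)\|^2\,\phi(T(0))\,d\pi\ge c\int\|\zeta\|^2\phi\,dx .
\end{equation}
In the linear term of $\Gamma_\zeta$, write $\phi(T(0))=\phi(X)+[\phi(T(0))-\phi(X)]$. The function $\phi(X)(\zeta(X),\bar r(V))$ is integrable, and its integral is zero because $\E\bar r(V)=0$. The other part contributes at most
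\[
C\,\E\bigl[\jb V^{d+4}\|\bar r(V)\|\bigr]\int\omega\phi\|\zeta\|\,dx .
\]
The expectation is finite by \ref{A2}. The claim follows from $2\omega\|\zeta\|\le t\|\zeta\|^2+\omega^2/t$ with $t$ small.
\end{proof}

For $\varphi\in C_c^\infty(\R^d)$ and $\psi\in\Psi$, consider $W(T)=\E[\varphi(T(V))\psi(U)]$. This function is continuous on $\cM$. It is $O(\jb{T(0)}^{-N})$ for every $N$, since $V$ has all moments. Let $\varphi$ range over a countable family that determines Radon measures on $\R^d$, and $\psi$ over a countable dense subset of $\Psi$. Enumerate the pairs as $(\varphi_i,\psi_i)$, with associated functions $W_i$.

\begin{lemma}\label{lem:test}
Assume \ref{A2}--\ref{A4}. Let $\pi$ be a nonzero measure on $\cM$ with $\int\jb{T(0)}^{-N}d\pi<\infty$ for some $N\ge0$. If $\int W_i\,d\pi=0$ for all $i$, then $\pi$ is deconfounding.
\end{lemma}

\begin{proof}
Fix $\varphi$ in the countable family. The function $h(v)=\int\varphi(T(v))\,d\pi$ is continuous, and $\int|\varphi(T(v))|\,d\pi\le C\jb v^N$. By Fubini's theorem $\E[h(V)\psi(U)]=0$ for a dense set of $\psi\in\cH$, so $\E[h(V)\mid U]$ is constant. By \ref{A3} and the full support of $V$, the function $h$ is constant.
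\end{proof}

\subsection{Minimaxity}\label{app:minimax}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Step I proves sufficiency. For necessity, Step II finds nearly unconfounded environments, and Step III localises them.

\emph{Step I.} Let $\pi$ be a deconfounding measure on the limit family along $(a_n)$. Suppose that some forecast has $G_Q\ge2\delta>0$ on $\cT$. Then $\Gamma_\zeta\ge2\delta$ by \eqref{eq:Gamma}. Replace $\zeta(x)$ by its projection onto the ball of radius $K$ in $\cH$. For $t\ge K$ and $y\in\R$,
\[
(ty-c_0t^2)-(Ky-c_0K^2)\le(y-2c_0K)_+^2/(4c_0),
\]
so the projection lowers $\Gamma_\zeta$ by at most $\E(\|\bar r(V)\|-2c_0K)_+^2/(4c_0)$. Taking $K$ large, we may assume $\|\zeta\|\le K$ and $\Gamma_\zeta\ge\delta$ on $\cT$.

For an integrable real or $\cH$-valued function $F$, put $T_\#F=(F\circ T^{-1})\,|\det D(T^{-1})|$. The map $T\mapsto T_\#F$ is continuous from $\cM$ to $L^1$. This is clear for continuous $F$ of compact support, and extends to all $F$ because each $T_\#$ is an isometry. Since
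\[
\Gamma_\zeta(T)=\int\bigl[(\zeta,T_\#(\bar rp_V))-c_0\|\zeta\|^2\,T_\#p_V\bigr]\,dx,
\]
the functions $\Gamma_\zeta$ with $\|\zeta\|\le K$ are equicontinuous and uniformly bounded.

Put $\zeta_n=\zeta(a_n+\cdot)$. For $T_n\in\cT$ we have $\Gamma_{\zeta_n}(T_n-a_n)=\Gamma_\zeta(T_n)\ge\delta$. Hence $\liminf_n\Gamma_{\zeta_n}\ge\delta$ on the limit family. Fatou's lemma and Lemma~\ref{lem:blyth} with $\varepsilon=0$ give
\[
\delta\int\phi\,d\mu\le CR^{-2}\int\phi\,dx .
\]
For large $R$ this contradicts Proposition~\ref{prop:vol}.

\emph{Step II.} Suppose that the interventional distribution is minimax, and fix $n$. Let $\Sigma$ be the convex, weak$^*$ compact set of all $\sigma\in L^\infty(\R^d)^n$ with $|\sigma_i|\le1$. Define
\[
F(\sigma,T)=\sum_{i\le n}\int\sigma_i(a)W_i(T-a)\,da=\E\sum_{i\le n}(\sigma_i*\varphi_i)(T(V))\,\psi_i(U).
\]
This is linear and weak$^*$ continuous in $\sigma$. We have $\inf_{T\in\cT}F(\sigma,T)\le0$ for each $\sigma$. Otherwise Lemma~\ref{lem:score}(b), with $b_i=\delta\,\sigma_i*\varphi_i$ and $\delta$ small, would give a uniformly positive gain.

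We use the minimax theorem \citep{sion} in the following form. If a function on a product of two convex sets is affine in each argument, the first set is compact, and the function is continuous in the first argument, then the maximum over the first set commutes with the infimum over the second. Apply it to $\Sigma$ and the finitely supported probability measures on $\cT$. We obtain such a measure $\nu_n$ with $\max_\sigma\int F(\sigma,T)\,d\nu_n\le1/n$, that is,
\[
\sum_{i\le n}\int|e_i(a)|\,da\le\frac1n,\qquad e_i(a)=\int W_i(T-a)\,\nu_n(dT).
\]

\emph{Step III.} Define
\[
k(a)=\nu_n\{T:|T(0)-a|\le1\},\qquad m(a)=\int\jb{T(0)-a}^{-d-1}d\nu_n+n\sum_{i\le n}|e_i(a)|>0 .
\]
Then $\int k\,da=|\BB_1|$, and $\int m\,da$ is bounded independently of $n$. So there is $a_n$ with $m(a_n)\le Ck(a_n)$, where $C$ does not depend on $n$. Let $\pi_n$ be the image of $\nu_n/k(a_n)$ under $T\mapsto T-a_n$. It satisfies
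\[
\pi_n\{|T(0)|\le1\}=1,\qquad\int\jb{T(0)}^{-d-1}d\pi_n\le C,\qquad\Bigl|\int W_i\,d\pi_n\Bigr|\le\frac Cn\quad(i\le n).
\]
Along a subsequence, $\pi_n$ converges vaguely on $\cM$ to a measure $\pi$ that satisfies the middle bound. It is nonzero because $\{|T(0)|\le1\}$ is compact. Since $\jb{T(0)}^{d+1}W_i(T)$ vanishes at infinity, $\int W_i\,d\pi=0$ for all $i$. By Lemma~\ref{lem:test}, $\pi$ is deconfounding. Every neighbourhood of a point in its support eventually has positive $\pi_n$-measure, and so meets $\cT-a_n$. The support therefore lies in the limit family along the subsequence.
\end{proof}

\subsection{Three or more treatments}\label{app:three}

Let $\mathcal S_k$ be the set of $s\in[0,L^2]^d$ for which at least $k$ entries are at least $1$. The next lemma turns an inequality for a vector field into a gain under all recursive mechanisms.

\begin{lemma}\label{lem:transfer}
Assume \ref{A2}--\ref{A4}. Let $\alpha\ge1$ and $t_0\ge0$. Let $\beta:\R^d\to\R^d$ be $C^2$, with $|D^n\beta(x)|\le C\jb x^{-\alpha-n}$ for $n=0,1,2$ and
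\begin{equation}\label{eq:div}
\sum_js_j\partial_j\beta_j(x)\ge c\jb x^{-\alpha-1}\qquad(s\in\mathcal S_k,\ |x|\ge t_0).
\end{equation}
Then there are $\psi\in\Psi^d$, $K<\infty$ and a continuous $b$ such that
\begin{equation}\label{eq:lin}
|b(x)|\le C\jb x^{-\alpha},\qquad\E[b(T(V))^\top\psi(U)]\ge\jb{T(0)}^{-\alpha-1}
\end{equation}
for all $x$ and all $T\in\cR_k$ with $|T(0)|\ge Kt_0$.
\end{lemma}

\begin{proof}
\emph{Step I.} Fix a probability density $\chi\in C_c^\infty(\R^d)$ and put $\bar A=\int DT\,\chi\,dv$. For $T\in\cR_k$ this matrix is lower triangular, its entries are bounded by $L$, and $L$ times its diagonal lies in $\mathcal S_k$. For $\tau\in(0,1)$ let $\Lambda=\operatorname{diag}(\tau,\dots,\tau^d)$ and $\tilde\beta(x)=\Lambda^{-1}\beta(\Lambda x)$. Then $\partial_i\tilde\beta_j(x)=\tau^{i-j}(\partial_i\beta_j)(\Lambda x)$, and for $|x|\ge\tau^{-d}t_0$,
\[
\sum_{i,j}\bar A_{ij}\partial_i\tilde\beta_j(x)\ge(c/L-C\tau)\jb{\Lambda x}^{-\alpha-1}.
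\]
Fix $\tau$ so small that the right-hand side is at least $2c_1\jb x^{-\alpha-1}$ for some $c_1>0$. The field $\tilde\beta$ satisfies the same decay bounds as $\beta$, with another constant.

\emph{Step II.} The functions $m_j=-\partial_j\chi/p_V$ are bounded and centred, and $\bar A_{ij}=\E[T_i(V)m_j(V)]$. By \ref{A3}, no nonzero centred element of $L^2(P_V)$ is orthogonal to all $\E[\psi(U)\mid V]$ with $\psi\in\Psi$. So for any $\varepsilon>0$ we can choose $\psi_j\in\Psi$ with $\E[\psi_j(U)\mid V]$ within $\varepsilon$ of $m_j(V)$ in $L^2$. Put $A_{ij}=\E[(T_i(V)-T_i(0))\psi_j(U)]$. Then $|A_{ij}-\bar A_{ij}|\le\varepsilon L(\E|V|^2)^{1/2}$. For small $\varepsilon$ we obtain
\[
\sum_{i,j}A_{ij}\partial_i\tilde\beta_j(x)\ge c_1\jb x^{-\alpha-1}\qquad(T\in\cR_k,\ |x|\ge\tau^{-d}t_0).
\]

\emph{Step III.} For $R\ge1$ put $b(x)=R^{-\alpha}\tilde\beta(x/R)$, so that $|D^nb(x)|\le C(R+|x|)^{-\alpha-n}$. By \eqref{eq:peetre},
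\[
|b(a+w)-b(a)-Db(a)w|\le C\jb w^{\alpha+4}(R+|a|)^{-\alpha-2}.
\]
Take $a=T(0)$ and $w=T(V)-a$. Since $\psi$ is bounded and centred, for $|a|\ge R\tau^{-d}t_0$ we get
\[
\E[b(T(V))^\top\psi(U)]\ge(c_1-C/R)(R+|a|)^{-\alpha-1}.
\]
Fix $R$ large and multiply $b$ by a constant.
\end{proof}

\begin{lemma}\label{lem:scale}
Assume \ref{A2} and \ref{A4}. Suppose that \eqref{eq:lin} holds on a family of $L$-Lipschitz maps, for some $\alpha\ge1$, $\psi\in\Psi^n$ and measurable $b:\R^d\to\R^n$. Then some forecast has $G_Q(T)\ge c\jb{T(0)}^{-\alpha-1}$ on that family.
\end{lemma}

\begin{proof}
By \eqref{eq:peetre}, $\E|b(T(V))|^2\le C\jb{T(0)}^{-2\alpha}\le C\jb{T(0)}^{-\alpha-1}$. Lemma~\ref{lem:score}(b), applied to $\delta b$ with $\delta$ small, gives $G_Q(T)\ge(\delta-C\delta^2)\jb{T(0)}^{-\alpha-1}$.
\end{proof}

Stein's radial field does not satisfy \eqref{eq:div} when the weights $s_j$ are very unequal, so we construct another one.

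\begin{lemma}\label{lem:field}
For $d\ge3$ there is a field $\beta$ that satisfies the hypotheses of Lemma~\ref{lem:transfer} with $\alpha=1$, $k=3$ and $t_0=0$.
\end{lemma}

\begin{proof}
Put $\kappa=L^2$, $\lambda=2\kappa$, $M=192\kappa^3\binom d3$ and $K_t=[-t,t]^d$. Choose a smooth $\theta$ with $\one_{[-1,1]}\le\theta\le\one_{[-2,2]}$. Let $\theta_M(t)=(2/M)\theta(2t/M)$ and $w(t)=\int_{-\infty}^t(\theta-\theta_M)$, both supported in $[-M,M]$. For $J\subseteq\{1,\dots,d\}$ put
\[
\Pi_J(x)=\prod_{i\in J}\theta_M(x_i)\prod_{i\notin J}\theta(x_i).
\]
Define a smooth field supported in $K_M$ by
\[
\gamma_j(x)=w(x_j)\sum_{J\not\ni j,\ \#J\le2}\lambda^{\#J}\prod_{i\in J}\theta_M(x_i)\prod_{i\notin J\cup\{j\}}\theta(x_i).
\]
For $s\in\mathcal S_3$,
\[
\sum_js_j\partial_j\gamma_j=\sum_{\#J\le2}\lambda^{\#J}\sum_{j\notin J}s_j\bigl(\Pi_J-\Pi_{J\cup\{j\}}\bigr).
\]
The coefficient of $\Pi_\emptyset\ge\one_{K_1}$ is at least $1$. If $\#J\in\{1,2\}$, some $j\notin J$ has $s_j\ge1$, so the coefficient of $\Pi_J$ is
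\[
\lambda^{\#J-1}\Bigl(\lambda\sum_{j\notin J}s_j-\sum_{j\in J}s_j\Bigr)\ge0 .
\]
If $\#J=3$, the coefficient is at least $-3\kappa\lambda^2=-12\kappa^3$, and $\Pi_J\le8M^{-3}\one_{K_M}$. By the choice of $M$,
\[
\sum_js_j\partial_j\gamma_j\ge\one_{K_1}-\tfrac12M^{-2}\one_{K_M}.
\]
Now let $\beta(x)=\sum_{l\ge0}M^{-l}\gamma(M^{-l}x)$. The $n$th derivative of the $l$th term is $O(M^{-l(1+n)})$ and vanishes outside $K_{M^{l+1}}$, which gives the decay bounds. Finally,
\[
\sum_js_j\partial_j\beta_j(x)\ge\sum_{l\ge0}M^{-2l}\bigl(\one_{K_{M^l}}-\tfrac12M^{-2}\one_{K_{M^{l+1}}}\bigr)(x)\ge\frac12\sum_{l\ge0}M^{-2l}\one_{K_{M^l}}(x)\ge\frac{\jb x^{-2}}{2M^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Combine Lemmas~\ref{lem:field}, \ref{lem:transfer} and~\ref{lem:scale}.
\end{proof}

\subsection{Admissibility}\label{app:adm}

\begin{proof}[Proof of Theorem~\ref{thm:adm}]
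Step I proves (a). For $d\ge3$, part (b) follows from Theorem~\ref{thm:three}, since $\cT\subseteq\cR_d\subseteq\cR_3$. Steps II and III prove (b) when $\cT$ is not deconfoundable.

\emph{Step I.} Let $d\le2$, let $\pi$ be a deconfounding measure on $\cT$, and suppose that $G_Q\ge0$ on $\cT$. Then $\Gamma_\zeta\ge0$ on $\cT$. The inequality $(\zeta,\bar r)\le\frac{c_0}2\|\zeta\|^2+\frac1{2c_0}\|\bar r\|^2$ gives $\E\|\zeta(T(V))\|^2\le C$ there. The measure $\phi(T(0))\pi(dT)$ is finite, so $\int\|\zeta\|^2\phi\,dx<\infty$ by \eqref{eq:quad}. For $\varepsilon\in(0,\frac12]$, Lemma~\ref{lem:blyth} yields
\[
\int\|\zeta\|^2\phi\,dx\le C\varepsilon^2\int\jb x^{-2-\varepsilon}dx+CR^{-2}\int|x|^{-\varepsilon}\jb{x/R}^{-d-1}dx\le C(\varepsilon+R^{d-2-\varepsilon}).
\]
Let $R\to\infty$ and then $\varepsilon\to0$. By monotone convergence $\zeta=0$ almost everywhere. For $T\in\cT$ the variable $T(V)$ has a positive density. Lemma~\ref{lem:score}(a) and $G_Q(T)\ge0$ therefore force $Q_x=P_x$ for almost all $x$, and hence $G_Q=0$ on $\cT$.

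\emph{Step II.} We first obtain a gain for all distant mechanisms. Put $N=4dL^2$ and $\beta(x)=-x(1+|x|^2)^{-N/2}$. For $s\in\mathcal S_d$ and $|x|\ge1$,
\[
\sum_js_j\partial_j\beta_j(x)=(1+|x|^2)^{-N/2}\sum_js_j\Bigl(\frac{Nx_j^2}{1+|x|^2}-1\Bigr)\ge dL^2\jb x^{-N}.
\]
Apply Lemma~\ref{lem:transfer} with $\alpha=N-1$, $k=d$ and $t_0=1$. It gives $b$ and $\psi$ such that the continuous function $W_0(T)=\E[b(T(V))^\top\psi(U)]$ is at least $\jb{T(0)}^{-N}$ outside a compact subset of $\cT$.

\emph{Step III.} Let $\cT^*=\cT\cup\{\infty\}$ be the one-point compactification, in which $\infty$ is isolated if $\cT$ is compact. The functions
\[
F_0=\min\{1,\jb{T(0)}^NW_0\},\qquad F_i=\jb{T(0)}^NW_i\quad(i\ge1)
\]
extend continuously to $\cT^*$, with $F_0(\infty)=1$ and $F_i(\infty)=0$.

Suppose that the affine space $F_0+\operatorname{span}\{F_i:i\ge1\}$ contains no strictly positive function. By the Hahn--Banach theorem it can be separated from the open convex cone of strictly positive functions in $C(\cT^*)$. So there is a probability measure $\nu$ on $\cT^*$ with $\int F_0\,d\nu\le0$ and $\int F_i\,d\nu=0$ for $i\ge1$. The first inequality shows $\nu(\cT)>0$. By Lemma~\ref{lem:test}, the restriction of $\jb{T(0)}^N\nu$ to $\cT$ is deconfounding, contrary to our assumption.

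Hence some finite combination $F_0+\sum_it_iF_i$ has a positive minimum on $\cT^*$, and so
\[
W_0(T)+\sum_it_iW_i(T)\ge c\jb{T(0)}^{-N}\qquad\text{for all }T\in\cT.
\]
Append the compactly supported functions $t_i\varphi_i$ to $b$, and the functions $\psi_i$ to $\psi$. After multiplying $b$ by a constant, \eqref{eq:lin} holds on all of $\cT$ with $\alpha=N-1$. Lemma~\ref{lem:scale} completes the proof.
\end{proof}

\subsection{Pre-additive and location--scale models}\label{app:classes}

\begin{proof}[Proof of Theorem~\ref{thm:pre}]
By \ref{B}, the map $z\mapsto g(z,\cdot)$ is a homeomorphism from $\R^d$ onto $\cT$, so measures on $\cT$ may be viewed as measures on $z$. If $g$ is pre-additive, the product of the Stieltjes measures $d\alpha_j$ is deconfounding, by translation invariance of Lebesgue measure.

Conversely, let $\pi$ be deconfounding and fix $j$. Let $J=\prod_{i\ne j}g_i([0,1],0)$; for $d=1$, omit the conditions on the other coordinates below. Define $H$ by $H(0)=0$ and
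\[
H(y')-H(y)=\mu\{x:y<x_j\le y',\ x_{-j}\in J\}\qquad(y<y').
\]
By Proposition~\ref{prop:vol}, $H$ is an increasing homeomorphism of $\R$. Use the definition of $\mu$ at the point $v$ with $v_j=t$ and $v_{-j}=0$. For $y<y'$ it gives
\[
H(g_j(y',t))-H(g_j(y,t))=\pi\{z:y<z_j\le y',\ z_{-j}\in[0,1]^{d-1}\},
\]
which does not depend on $t$. Thus $H(g_j(y,t))=\alpha_j(y)+\gamma_j(t)$, where $\gamma_j(t)=H(g_j(0,t))$ and $\alpha_j(y)=H(g_j(y,0))-\gamma_j(0)$. These are increasing homeomorphisms, and we take $h_j=H^{-1}$. Part (a) now follows from Theorem~\ref{thm:adm}.

For (b), any sequence $(a_n)$ can be written as $a_n=g(z_n,0)$. Passing to a subsequence can only enlarge the limit family. By the Arzel\`a--Ascoli theorem it therefore suffices to consider sequences for which $g(z_n+z,v)-a_n$ converges locally uniformly to some $\hat g(z,v)$. The limit again satisfies \ref{A1} and \ref{B}. If $g(z_n+w_n,\cdot)-a_n$ converges, then $(w_n)$ is bounded by \ref{B}, so the limit family is exactly $\{\hat g(z,\cdot):z\in\R^d\}$. Apply the first part to $\hat g$, and use Theorem~\ref{thm:minimax}.
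\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
We show that a closed set of pairs $(m,s)\in\R\times[1/L,L]$ is deconfoundable if and only if it contains a line $\R\times\{s_0\}$. Lebesgue measure on such a line is deconfounding.

Conversely, let $\pi$ be deconfounding. Its $m$-marginal is $\mu$, which has a bounded density. For a Schwartz function $\varphi$, differentiating $\int\varphi(m+sv)\,d\pi=\int\varphi\,d\mu$ in $v$ gives
\begin{equation}\label{eq:radon}
\int s\,\varphi'(m+sv)\,d\pi=0\qquad(v\in\R).
\end{equation}
Let $\varphi_l(x)=\int e^{i\xi x}\hat\varphi_l(\xi)\,d\xi$, with $\hat\varphi_1\in C_c^\infty(\R\setminus\{0\})$ and $\hat\varphi_2\in C_c^\infty(\R)$. A change of variables gives
\[
\varphi_1(m)\varphi_2(s)=\int k_v(m+sv)\,dv,\qquad k_v(x)=\int e^{i\xi x}|\xi|\,\hat\varphi_1(\xi)\hat\varphi_2(\xi v)\,d\xi .
\]
The functions $k_v$ vanish for large $|v|$ and form a bounded set in Schwartz space. Each is the derivative of a Schwartz function, since its Fourier transform vanishes near zero. By \eqref{eq:radon} and Fubini's theorem, $\int\varphi_1(m)\,s\varphi_2(s)\,d\pi=0$.

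The $m$-marginal of the complex measure $s\varphi_2(s)\pi$ thus has a bounded density whose Fourier transform is supported at zero. This density is a bounded polynomial, hence constant. The functions $s\varphi_2(s)$ are dense in $C([1/L,L])$, so $\pi$ is invariant under translations of $m$. Its support therefore contains a line $\R\times\{s_0\}$.

Part (a) follows from Theorem~\ref{thm:adm}. The limit family along $(a_n)$ contains $\R\times\{s_0\}$ exactly when $\operatorname{dist}((a_n+m,s_0),A)\to0$ for every $m$. These functions of $m$ are $1$-Lipschitz, so the convergence is locally uniform. After passing to a subsequence this is the condition in (b), and Theorem~\ref{thm:minimax} applies.
\end{proof}

\subsection{The mean of a scalar outcome}\label{app:mean}

\begin{proof}[Proof of Proposition~\ref{prop:mean2}]
Choose $\chi_j\in C_c^\infty(\R)$ with $\E[U\chi_j(V_j)]\ne0$. The identity is a recursive element of $\cM$, and it remains so if a small multiple of $\chi_j(v_j)$ is added to its $j$th coordinate. Hence there are recursive $T^1,\dots,T^d\in\cM$ for which the vectors $\theta_i=\E[UT^i(V)]$ form a basis of $\R^d$. Put $\theta=\sum_i\theta_i\ne0$ and
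\[
M_i(\xi)=\sum_{n=1}^d\frac1{n!}\,\E\bigl[U(-\xi^\top T^i(V))^n\bigr].
\]
There are polynomials $q_i$ with $q_i(0)=1$ such that $\sum_iq_i(\xi)M_i(\xi)+\theta^\top\xi$ has no terms of degree at most $d$. To see this, start from $q_i=1$, which removes the linear term. If the lowest remaining homogeneous part has degree $n\ge2$, write it as $\sum_ie_i(\xi)\,\theta_i^\top\xi$ with $e_i$ homogeneous of degree $n-1$. Adding $e_i$ to $q_i$ removes it and otherwise changes only higher degrees.

For $R\ge1$, let $\Lambda$ be the symmetric matrix with eigenvalue $R^{-d}$ in the direction $\theta$ and $R^{-1}$ on its orthogonal complement. Put $\phi(x)=(1+|\Lambda x|^2)^{-d}$. Then
\[
|D^n\phi|\le C_nR^{-n}\phi,\quad|\theta^\top\nabla\phi|\le CR^{-d}\phi,\quad\jb w^{-2d}\le\frac{\phi(x+w)}{\phi(x)}\le\jb w^{2d},\quad\int\phi\,dx=CR^{2d-1}.
\]
For large $R$, the functions $\phi_i=q_i(\nabla)\phi$ lie between $\phi/2$ and $2\phi$. By Taylor's theorem and $\E U=0$,
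\[
\sum_i\E[U\phi_i(x-T^i(V))]=\sum_iM_i(\nabla)\phi_i(x)+O(R^{-d-1}\phi(x))=O(R^{-d}\phi(x)).
\]
For $X=a+T^i(V)$ the hypothesis gives $\E h(X)^2\le2\E[Uh(X)]$ and $\E h(X)^2\le4\E U^2$. Integrate the first inequality against $\phi_i(a)\,da$ and sum over $i$; the second makes all integrals finite. This yields
\[
c\int h^2\phi\,dx\le CR^{-d}\int|h|\phi\,dx .
\]
By the Cauchy--Schwarz inequality, $\int h^2\phi\,dx\le CR^{-2d}\int\phi\,dx=C/R$. Since $\phi\uparrow1$ as $R\to\infty$, we conclude that $h=0$ almost everywhere.
\end{proof}

\end{document}
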